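# Only the response rate matters: risk equivalence of missing-at-random mechanisms in high-dimensional regression

Claude

*Autonomous unpublished manuscript*

## 1. Properties of the attainable prediction risks

This section determines how much prediction accuracy is lost when the responses of a high-dimensional linear regression are missing at random (MAR). Xie, Yan and Tang (2021), building on Ando and Li (2014), fit a sparse model for the response probability and weight the complete cases by its inverse. Their optimality theorem compares a cross-validated model average with other averages of the same weighted fits. It leaves open how well the best of all procedures can do, and whether the mechanism has to be modeled.

We show that, to first order, the attainable risk functions depend on the mechanism only through the overall response rate. This holds as soon as *either* the set of regression coefficients *or* the set of mechanisms has complexity $o(n)$. It can fail when both have complexity of order $n$.

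Let $(X_i,Y_i,\delta_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y,\delta)$, where $X\in\mathbb R^p$ and
$$Y=X^\top\beta+\xi,\qquad \Pr(\delta=1\mid X,Y)=\pi(X).$$
The error $\xi$ is normal and independent of $X$, and its known variance is scaled to one. We observe the $n$ *units* $(X_i,\delta_i,\delta_iY_i)$. No relation between $p$ and $n$ is imposed.

A *mechanism* is any measurable $\pi:\mathbb R^p\to[0,1]$, and its *response rate* is $\alpha(\pi)=E\pi(X)$. A constant mechanism makes the responses missing completely at random (MCAR). Let $\Sigma=E(XX^\top)$ be nonsingular, and write $\|b\|_\Sigma^2=b^\top\Sigma b$ and $\|\pi\|_2^2=E\pi^2(X)$. The prediction risk, over the whole population, of an estimator based on $n$ units is
$$R_n(\hat\beta;\beta,\pi)=E_{\beta,\pi}\|\hat\beta-\beta\|_\Sigma^2 .$$

**Assumption 1.** For some $\kappa>0$, the vector $Z=\Sigma^{-1/2}X$ satisfies (i) $E\exp\{(v^\top Z)^2/\kappa\}\le2$ for every unit vector $v$; (ii) $\operatorname{var}f(Z)\le\kappa E\|\nabla f(Z)\|^2$ for every differentiable convex function $f$.

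Assumption 1 holds for centered normal covariates with any covariance matrix. It also holds for any invertible linear transformation of independent, standardized, uniformly bounded variables (Boucheron et al., 2013, Chapters 2 and 3). Thus discrete covariates are allowed, and the eigenvalues of $\Sigma$ are unrestricted.

**Assumption 2.** The vector $\beta$ belongs to a set $\Theta\subset\{b:\|b\|_\Sigma\le B\}$.

Assumption 2 bounds the signal-to-noise ratio. It does not require sparsity or convexity.

**Assumption 3.** All mechanisms considered belong to $\mathcal M_\lambda=\{\pi:E[\pi(X)XX^\top]\succeq\lambda\Sigma\}$ for some $\lambda>0$.

Assumption 3 is weaker than the usual positivity condition $\pi\ge\lambda$. For centered normal covariates, every mechanism with response rate $\alpha$ satisfies it with $\lambda=\alpha^3/3$, because $|v^\top Z|$ has density at most one. The mechanism may then be discontinuous, depend on all covariates, and vanish on most of the population.

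We use two measures of complexity. For $\rho\ge0$ and $g\sim N(0,I_p)$, with $0/0=0$, let
$$d_\rho(\Theta)=\Big\{E\sup_{b,b'\in\Theta}\frac{g^\top\Sigma^{1/2}(b-b')}{\max(\|b-b'\|_\Sigma,\rho)}\Big\}^2 .$$
A finite set has $d_0\le4\log|\Theta|$, and the $k$-sparse vectors have $d_0=O\{k\log(ep/k)\}$ for any $\Sigma$. If $\max_j\Sigma_{jj}\le1$, an $\ell_1$ ball of radius $L$ has $d_\rho\le8L^2\log(2p)/\rho^2$.

For a class $\Pi$ of mechanisms, let $H_c(\Pi)$ be the logarithm of the smallest size of a $c$-net of $\Pi$ in $\|\cdot\|_2$, with the net contained in $\Pi$. Logistic mechanisms with $d$ nonzero coefficients among $q$ have $H_c=O\{d\log(eq/d)\}$ for fixed $c$.

**Theorem 1.1. (Risk Equivalence)** *Let Assumptions 1–3 hold, let $0<\epsilon\le1/2$, and put $n_\epsilon=\lfloor(1-\epsilon)n\rfloor$. There are constants $c,C>0$, depending only on $(\epsilon,\kappa,B,\lambda)$, with the following property. Let $\pi_*$ be a mechanism, let $\Pi$ be a class of mechanisms with response rates at least $\alpha(\pi_*)$, and suppose that*
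$$\text{(a) }\ d_\rho(\Theta)\le cn\qquad\text{or}\qquad\text{(b) }\ H_c(\Pi)\le cn .$$
*In case (b), set $\rho=0$. Then, for every estimator $\tilde\beta$ based on $n_\epsilon$ units, there is an estimator $\hat\beta$ based on $n$ units such that*
$$R_n(\hat\beta;\beta,\pi)\le(1+\epsilon)R_{n_\epsilon}(\tilde\beta;\beta,\pi_*)+\frac Cn+\epsilon\rho^2\qquad\text{for all }\beta\in\Theta,\ \pi\in\Pi. \tag{1.1}$$

Theorem 1.1 compares whole risk functions, and it applies in both directions. If $\pi_*$ is constant, it says that any risk bound obtainable from about $\alpha n$ complete observations is also obtainable under MAR. This includes adaptive bounds and oracle inequalities. Under (a), $\Pi$ may contain every mechanism in $\mathcal M_\lambda$ with the given rate, so no propensity model is needed. If instead $\Pi$ consists of one constant mechanism, then (b) holds trivially, and no mechanism improves on MCAR, even one designed by the analyst.

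Hence, when either complexity is $o(n)$, the minimax risks under MAR and MCAR with the same rate have ratio tending to one. This conclusion requires that the MCAR risk be of larger order than $n^{-1}+\rho^2$, and that it change by a factor $1+o(1)$ when the sample size does.

Taking $\Pi=\{\pi\}$ and integrating (1.1) gives the same comparison for the Bayes risk of *every* prior on $\Theta$, sparse or dense, in any dimension. That risk is attained by the complete-case posterior mean, which uses neither $\pi$ nor the law of $X$.

Ignorability (Rubin, 1976) makes complete-case likelihood methods valid, but does not say how accurate they are. Chérief-Abdellatif and Näf (2026) carried posterior contraction rates over to MAR data. In the classical exact results, the risk does depend on the mechanism. When $p=1$, the asymptotic variance is $1/E\{\pi(X)X^2\}$, so the term $C/n$ in (1.1) cannot be removed. In univariate nonparametric regression, the minimax constant involves an integral of $1/\pi$ (Efromovich, 2011). The efficient estimator of a linear functional in Zhang et al. (2023) also uses the propensity score.

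The closest work is that of Kolossov et al. (2023). They computed the risk of convex M-estimators after surrogate-based selection of the responses, for normal covariates with $p$ proportional to $n$, and found that unbiased reweighting can be suboptimal. The universality theorems of Korada and Montanari (2011) and Han and Shen (2023) need independent design entries, a property that selection destroys. We know of no earlier result that covers arbitrary mechanisms, parameter sets and estimators, or that keeps a relative error bound down to risks of order $1/n$.

The next result shows that the order $n$ in (a) and (b) is the exact boundary.

**Theorem 1.2. (Sharpness)** *For every $c>0$ there are $a\in(0,1/2)$, $\alpha\in[1/4,1/2]$ and sequences $p_n,\Theta_n,\Pi_n$, with $X\sim N(0,I_{p_n})$, such that:*

*(i) $\log|\Theta_n|$ and $\log|\Pi_n|$ are at most $cn$ for large $n$. Each $\beta\in\Theta_n$ is 2-sparse with $\|\beta\|\le1$, and each $\pi\in\Pi_n$ has response rate $\alpha$.*

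*(ii) Under $\pi_*\equiv\alpha$, for every $n'$, some estimator based on $n'$ units has risk at most $a^2+O(1/n')$, uniformly on $\Theta_n$.*

*(iii) $\liminf_{n}\inf_{\hat\beta}\sup_{\Theta_n\times\Pi_n}R_n(\hat\beta;\beta,\pi)\ge a^2(1+a^2)$.*

Thus, when both complexities are a fixed fraction of $n$, however small, an unknown mechanism can be strictly more costly than MCAR.

## 2. Properties of the proposed model-averaging procedure

Under (b), the estimator in Theorem 1.1 comes from a minimax theorem and may depend on the law of $X$. Under (a), it can be taken to be an explicit model average.

Let $\Theta=\{b_1,\ldots,b_S\}$ be finite; a general $\Theta$ is first replaced by an $n^{-2}$-net. For a probability vector $\Lambda$, define
$$\omega_j^\Lambda\propto\Lambda_j\exp\Big\{-\frac12\sum_{i=1}^n\delta_i(Y_i-X_i^\top b_j)^2\Big\},\qquad \hat\beta_\Lambda=\sum_{j=1}^S\omega_j^\Lambda b_j ,$$
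where the weights sum to one. Let $\|b\|_n^2=n^{-1}\sum_{i=1}^n(X_i^\top b)^2$, which includes the nonrespondents, and put
$$\ell(\omega,b)=\Big\|\sum_j\omega_jb_j-b\Big\|_n^2+\frac\epsilon8\sum_j\omega_j\|b_j-b\|_n^2 .$$
Let $\hat R_j(\Lambda)$ be the expectation of $\ell(\omega^\Lambda,b_j)$ when the observed $(X_i,\delta_i)$ are held fixed and the responses are generated with $\beta=b_j$. Given target risks $r_1,\ldots,r_S$, choose measurably
$$\hat\Lambda\in\arg\min_\Lambda\ \max_{1\le j\le S}\{\hat R_j(\Lambda)-(1+\epsilon)r_j\},\qquad\hat\beta=\hat\beta_{\hat\Lambda}. \tag{2.1}$$
The missingness pattern is therefore used to choose the prior, and the observations are not reweighted. With equal targets, (2.1) requires no knowledge of $\pi$, its response rate, or the law of $X$.

We call the observation of a single $N(\beta,\Sigma^{-1}/t)$ vector, with loss $\|\cdot\|_\Sigma^2$, the *normal means model with precision $t$*.

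**Theorem 2.1.** *Let Assumptions 1–3 hold.*

*(i) (Oracle Inequality) In case (a) of Theorem 1.1, let $\Theta$ be finite. Suppose that some estimator has risk at most $r_j$ at $b_j$ for all $j$, either from $n_\epsilon$ units under $\pi_*$ or in the normal means model with precision $n_\epsilon\alpha(\pi_*)$. Then the estimator (2.1) satisfies*
$$R_n(\hat\beta;b_j,\pi)\le(1+\epsilon)r_j+C/n+\epsilon\rho^2\qquad\text{for all }j\text{ and all }\pi\in\Pi .$$

*(ii) (Exact Minimax Risk) Fix $(\kappa,B,\lambda)$. Let $\Sigma=I_p$ and $\Theta=\{b:\|b\|_0\le k,\ \|b\|\le B\}$, with $k/p\to0$ and $k\log(p/k)=o(n)$. For every nonempty class $\Pi\subset\mathcal M_\lambda$ of mechanisms with response rate $\alpha$,*
$$\inf_{\hat\beta}\sup_{\Theta\times\Pi}R_n(\hat\beta;\beta,\pi)=\{2+o(1)\}\frac{k\log(p/k)}{n\alpha}.$$

For complete data with isotropic normal covariates, the constant 2 is due to Su and Candès (2016) and Guo et al. (2024). Part (ii) shows that an arbitrary unknown mechanism only replaces $n$ by $n\alpha$. These are statements about statistical accuracy; we do not claim that (2.1) can be computed in polynomial time.

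Adapting the prior matters, and inverse probability weighting is no substitute for it. Take $p=n$, $X\sim N(0,I_p)$, and let $\pi(x)$ equal $1$ for $|x_1|\le1/2$ and $0.01$ otherwise. Let $\Theta=\{\theta\mathbf e_j:j\le p\}$, where the $\mathbf e_j$ are the coordinate vectors and $\theta^2=4\log n/(n\alpha)$.

Consider weights $\omega_j\propto e^{l_j}$ with $l_j=\sum_iv_i(\theta X_{ij}Y_i-\theta^2X_{ij}^2/2)$. The choice $v_i=\delta_i$ gives the posterior for the uniform prior, and $v_i=\alpha\delta_i/\pi(X_i)$ gives weighting by the true propensity. At $\beta=\theta\mathbf e_1$, the sums $\sum_iv_iX_{ij}Y_i$, $j>1$, are conditionally independent normal variables. Hence, in probability,
$$l_1/\log n\to2E(v_1X_{11}^2)/\alpha,\qquad\max_{j>1}l_j/\log n\to(8Ev_1^2/\alpha)^{1/2}-2 .$$
These limits are about $(0.21,0.83)$ for the first choice and $(2,11.9)$ for the second. In both cases $\omega_1\to0$, so the risk is of order $(\log n)/n$.

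By contrast, in the normal means model with precision $n_{1/4}\alpha$, selecting the largest coordinate has polynomially small error probability, and hence risk $o(1/n)$. By Theorem 2.1(i), the estimator (2.1) with $\epsilon=1/4$ and equal targets has risk $O(1/n)$ on all of $\Theta$.

## 3. Proofs of the theorems

After a linear change of variables, we assume $\Sigma=I_p$. Let $\mathbb B$ be the ball of radius $B$, and write $w_i=\delta_iX_i$ and $G_\pi=E\{\pi(X)XX^\top\}\preceq I_p$.

The letter $K$ denotes positive constants that depend only on $(\kappa,B,\lambda)$. The number $\zeta\in(0,\epsilon/3)$ is chosen sufficiently small in terms of $(\epsilon,\kappa,B,\lambda)$, and $c,C$ may also depend on $\epsilon$ and $\zeta$. Constants may change between occurrences. We may assume $n\ge C$, since otherwise every $\mathbb B$-valued estimator satisfies the stated upper bounds.

The proofs use several known devices: the relation between information and estimation (Guo et al., 2005), replacement of one observation at a time (Korada and Montanari, 2011), tempered posteriors (Zhang, 2006), and averages of successive posteriors (Yang and Barron, 1999). Comparing information through pairwise distances, as in Lemma 3, is related to the entropic Kneser–Poulsen theorem of Aishwarya and Li (2024).

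**Lemma 1.** *For $\pi,\pi'\in\mathcal M_\lambda$: (i) $\alpha(\pi)\ge1/K$; (ii) $\|G_\pi-\alpha(\pi)I_p\|_F\le K$; (iii) $\|G_\pi-G_{\pi'}\|_{\rm op}\le K\|\pi-\pi'\|_2$.*

**Proof.** Parts (i) and (iii) follow from the Cauchy–Schwarz inequality and the bound $E(v^\top X)^4\le K$ for unit $v$.

For (ii), let $H=G_\pi-\alpha(\pi)I_p$. Applying Assumption 1(ii) to the quadratic forms of the positive and negative parts of $H$ gives $\operatorname{var}(X^\top HX)\le16\kappa\|H\|_F^2$. Therefore
$$\|H\|_F^2=\operatorname{cov}\{\pi(X),X^\top HX\}\le2\sqrt\kappa\,\|H\|_F .\qquad\square$$

Fix a finitely supported prior $\Lambda$ on $\Theta$. For $A\succeq0$, consider the observation $A^{1/2}\beta+g$ with $g\sim N(0,I_p)$. Let $\mathcal I(A)$ be its mutual information with $\beta$, and let $M(A)$ be the expected posterior covariance matrix. By sufficiency, every regression with standard normal errors and Gram matrix $A$ has the same $\mathcal I$ and $M$. Both are continuous in $A$. Put $\psi(t)=\operatorname{tr}M(tI_p)$, the Bayes risk in the normal means model with precision $t$.

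**Lemma 2.** *Let $A,A'\succeq0$.*

*(i) If $A'\succeq A$, then $M(A')\preceq M(A)$. Also $AM(A)A\preceq A$.*

*(ii) $\frac12\operatorname{tr}\{M(A')(A'-A)\}\le\mathcal I(A')-\mathcal I(A)\le\frac12\operatorname{tr}\{M(A)(A'-A)\}$.*

*(iii) $M(A)=\frac12E(b-\beta)(b-\beta)^\top$, where $b$ is a draw from the posterior.*

**Proof.** The posterior mean minimizes the error matrix in the semidefinite order. The experiment $A'$ is the experiment $A$ together with an independent experiment $A'-A$. Also, $A^{1/2}(A^{1/2}\beta+g)$ estimates $A\beta$ with error matrix $A$. This proves (i).

Part (ii) restates the known fact that $\mathcal I$ is concave on the positive semidefinite cone with gradient $M/2$ (Reeves et al., 2018). Part (iii) holds because $b$ and $\beta$ are independent and identically distributed given the data. $\square$

**Lemma 3.** *Let $d_\rho(\Theta)\le cn$, $\pi\in\mathcal M_\lambda$, $t=n\alpha(\pi)$ and $A=\sum_{i\le n}w_iw_i^\top$. With probability at least $1-Ce^{-cn}$, every finitely supported prior on $\Theta$ satisfies*
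$$(1-K\zeta)\psi\{(1+\zeta)t\}-\frac Cn-K\zeta\rho^2\ \le\ \operatorname{tr}M(A)\ \le\ (1+K\zeta)\psi\{(1-2\zeta)t\}+\frac Cn+K\zeta\rho^2 .$$

**Proof.** Put $\eta=\zeta^2$ and $\Gamma=G_\pi/\alpha(\pi)$. Let $\Gamma$ have orthonormal eigenvectors $v_j$ and eigenvalues $1+h_j\in[\lambda,K]$. Define
$$J=\{j:|h_j|>\eta\},\qquad W=\sum_{j\in J}|h_j|v_jv_j^\top .$$
Then $-\eta I_p-W\preceq\Gamma-I_p\preceq\eta I_p+W$. By Lemma 1, $|J|\le K/\eta^2$ and $\operatorname{tr}W\le K/\eta$.

We use the following consequence of Dirksen (2015, Theorem 5.5) and the majorizing measure theorem. If a set $U$ lies in the ball of radius 2 and has squared Gaussian width $d$, then for $x\ge1$, with probability at least $1-e^{-x}$,
$$\sup_{u\in U}|u^\top(A/n-G_\pi)u|\le K\big[\{(d+x)/n\}^{1/2}+(d+x)/n\big]. \tag{3.1}$$
Let $T$ consist of the vectors $(b-b')/\max(\|b-b'\|,\rho)$ for $b,b'\in\Theta$, and the vectors $v_j$ for $j\in J$. Its Gaussian width is at most $d_\rho^{1/2}+|J|^{1/2}$. Apply (3.1) to $T+T$ and $T-T$ with $x=cn$. By polarization, with the required probability,
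$$|u^\top(A/t-\Gamma)u'|\le\eta\qquad\text{for all }u,u'\in T. \tag{3.2}$$
The rest of the proof is deterministic on this event.

By (3.2) and Lemma 2(iii), every matrix $M'=M(A')$ satisfies
$$|\operatorname{tr}\{M'(A-tI_p)\}|\le t\{2\eta\operatorname{tr}M'+\eta\rho^2+\operatorname{tr}(M'W)\}.$$
We bound the last term in two cases, for $1/2\le s\le4$. If $M'=M(stI_p)$, Lemma 2(i) gives $\operatorname{tr}(M'W)\le C/t$.

Now let $M'=M(sA)$. For $j\in J$ and $\Delta\in\Theta-\Theta$, (3.2) gives
$$\lambda|v_j^\top\Delta|\le|v_j^\top A\Delta|/t+\eta\max(\|\Delta\|,\rho).$$
Square this inequality, and use Lemma 2(iii), $AM'A\preceq A/s$ and $v_j^\top Av_j\le Kt$. The result is
$$v_j^\top M'v_j\le K/t+K\eta^2(\operatorname{tr}M'+\rho^2).$$
Since $\operatorname{tr}W\le K/\eta$, in both cases
$$|\operatorname{tr}\{M'(A-tI_p)\}|\le K_1\eta t\operatorname{tr}M'+D,\qquad D=K_1\eta t\rho^2+C, \tag{3.3}$$
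where $K_1$ is a fixed constant of type $K$.

Apply the upper bound in Lemma 2(ii) at the base points $sA$ and $(1+K_1\eta)stI_p$. With (3.3), this gives, for $1/2\le s\le2$,
$$\mathcal I\{(1-K_1\eta)stI_p\}-D\le\mathcal I(sA)\le\mathcal I\{(1+K_1\eta)stI_p\}+D .$$
Using Lemma 2(ii) again, and the monotonicity of $\psi$,
$$\tfrac\zeta2\operatorname{tr}\{M(A)A\}\le\mathcal I(A)-\mathcal I\{(1-\zeta)A\}\le\tfrac12(\zeta+2K_1\eta)\,t\,\psi\{(1-2\zeta)t\}+2D,$$
$$\tfrac\zeta2\operatorname{tr}\{M(A)A\}\ge\mathcal I\{(1+\zeta)A\}-\mathcal I(A)\ge\tfrac12(\zeta-3K_1\eta)\,t\,\psi\{(1+\zeta)t\}-2D .$$
Divide by $\zeta t/2$ and apply (3.3) with $M'=M(A)$. $\square$

**Proof of Theorem 2.1.** (i) Let $t_*=n_\epsilon\alpha(\pi_*)$. Every prior $\Lambda$ satisfies
$$\psi\{(1+\zeta)t_*\}\le(1+K\zeta)\sum_j\Lambda_jr_j+C/n+K\zeta\rho^2 .$$
For targets from the normal means model, this is immediate. For the other targets, take expectations in the lower bound of Lemma 3 for $n_\epsilon$ units under $\pi_*$. There $E\operatorname{tr}M(A)$ is the Bayes risk, so it is at most $\sum_j\Lambda_jr_j$.

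For $\pi\in\Pi$ we have $(1+\zeta)t_*\le(1-2\zeta)n\alpha(\pi)$. Hence, by the upper bound of Lemma 3, with probability at least $1-Ce^{-cn}$ the observed Gram matrix satisfies
$$\operatorname{tr}M(A)\le(1+K\zeta)\sum_j\Lambda_jr_j+C/n+K\zeta\rho^2\qquad\text{for all }\Lambda. \tag{3.4}$$
By (3.1) with $\pi\equiv1$, we may also assume that $|\,\|\Delta\|_n^2-\|\Delta\|^2|\le\zeta(\|\Delta\|^2+\rho^2)$ on $\Theta-\Theta$.

For $b\in\Theta$ and weights $\omega$, put $L=\|\sum_j\omega_jb_j-b\|^2$ and $V=\sum_j\omega_j\|b_j-b\|^2$. The identity
$$L=V-\tfrac12\sum_{j,l}\omega_j\omega_l\|b_j-b_l\|^2$$
also holds for $\|\cdot\|_n$, and its right side involves only elements of $\Theta-\Theta$. It follows that $|\ell-L-\epsilon V/8|\le3\zeta(V+\rho^2)$. For $\zeta\le\epsilon/24$, therefore,
$$L-3\zeta\rho^2\le\ell(\omega,b)\le L+\epsilon V/4+3\zeta\rho^2. \tag{3.5}$$

When $b\sim\Lambda$ and $\omega=\omega^\Lambda$, the means of $L$ and $V$ given the design are $\operatorname{tr}M(A)$ and $2\operatorname{tr}M(A)$. Define
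$$f(\Lambda,\Lambda')=\sum_j\Lambda'_j\{\hat R_j(\Lambda)-(1+\epsilon)r_j\}.$$
By (3.4) and (3.5), $f(\Lambda,\Lambda)\le C/n+\epsilon\rho^2/2$ for all $\Lambda$.

The function $f$ is continuous in $\Lambda$ and linear in $\Lambda'$ on a compact simplex. The inequality of Fan (1972) therefore gives
$$\min_\Lambda\max_{\Lambda'}f(\Lambda,\Lambda')\le\max_\Lambda f(\Lambda,\Lambda).$$
Thus $\hat R_j(\hat\Lambda)\le(1+\epsilon)r_j+C/n+\epsilon\rho^2/2$ for every $j$. Since $\hat\Lambda$ does not depend on the responses, $\hat R_j(\hat\Lambda)$ is the true conditional mean of $\ell(\omega^{\hat\Lambda},b_j)$ when $\beta=b_j$. The left side of (3.5) now proves (i), because the exceptional event contributes at most $4B^2Ce^{-cn}$.

Part (i) extends to infinite $\Theta$ through a net. By Pinsker's inequality, the laws of at most $n$ units under $(\beta,\pi)$ and $(\beta',\pi)$ are within $\sqrt n\|\beta-\beta'\|/2$ in total variation. Hence the risk of any $\mathbb B$-valued estimator changes by at most $K/n$ when $\beta$ moves by $n^{-2}$.

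(ii) As $k/p\to0$, the minimax risk over $k$-sparse vectors in the normal means model with precision $t$ is $\{2+o(1)\}k\log(p/k)/t$. The lower bound is attained by finitely supported priors on $k$-sparse vectors with entries at most $\{2\log(p/k)/t\}^{1/2}$ in size (Johnstone, 2019, Chapter 8). For $t\asymp n$, these priors are eventually supported in $\Theta$.

Here $d_0(\Theta)=o(n)$ and $k\log(p/k)\to\infty$. Part (i), with equal targets on an $n^{-2}$-net, gives the upper bound. The expectation of the lower bound in Lemma 3 gives the converse. Finally, let $\epsilon$ and $\zeta$ tend to zero. $\square$

**Proof of Theorem 1.1 under (a).** Project $\tilde\beta$ onto $\mathbb B$, which does not increase its risk. Apply Theorem 2.1(i) to a finite $n^{-2}$-net contained in $\Theta$, with $r_j=R_{n_\epsilon}(\tilde\beta;b_j,\pi_*)$. Then use the continuity of the risks shown above. $\square$

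Under (b), the design need not preserve distances on $\Theta$, and a different argument is required. It rests on the contribution of a single unit. Fix $\beta\in\mathbb B$ and a finitely supported probability measure $\nu$ on $\mathbb B$. Write $\Delta=b-\beta$, $\bar\Delta=\int\Delta\,\nu(db)$ and $V=\int\|\Delta\|^2\nu(db)$. For $s,u\ge0$ with $s+u\le1$, and $g\sim N(0,1)$, define
$$\phi(x;s,u)=-E_g\log\int\exp\Big\{\sqrt s\,g\,x^\top\Delta-\frac{s+u}2(x^\top\Delta)^2\Big\}\nu(db).$$

**Lemma 4.** *For $\pi\in\mathcal M_\lambda$:*

*(i) $\phi\ge0$ and $\{E\phi^2(X;s,u)\}^{1/2}\le KV$;*

*(ii) $E\{\pi(X)\,\partial_u\phi(X;s,u)\}\ge V/K$;*

*(iii) $E\{\pi(X)\phi(X;s,u)\}\ge\frac s2(1-Ks)\,\bar\Delta^\top G_\pi\bar\Delta$.*

**Proof.** Write $z=x^\top\Delta$ and $\bar z=x^\top\bar\Delta$, and let $h$ be the exponent in the definition of $\phi$. Jensen's inequality, applied in $g$ and in $\nu$, gives $0\le\phi\le\frac12\int z^2d\nu$. Part (i) follows from Minkowski's inequality.

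For (ii), note that $-g^2/2-z^2\le h\le g^2/2$. Hence
$$\partial_u\phi=\frac12E_g\frac{\int z^2e^hd\nu}{\int e^hd\nu}\ge\frac12E(e^{-g^2})\int z^2e^{-z^2}d\nu .$$
For fixed $\Delta\ne0$, Jensen's inequality and $\|\Delta\|\le2B$ give
$$E(\pi z^2e^{-z^2})\ge E(\pi z^2)\exp\{-E(\pi z^4)/E(\pi z^2)\}\ge\|\Delta\|^2/K .$$

For (iii), we may take $u=0$, since $\phi$ increases in $u$. We may also take $s\le1/K$, since $\phi\ge0$. Now $\phi(x;s,0)$ is the Kullback–Leibler divergence of $N(0,1)$ from the mixture $\int N(\sqrt s\,z,1)d\nu$. The Donsker–Varadhan inequality with test function $y\mapsto-\sqrt s\,\bar zy$ gives
$$\phi(x;s,0)\ge-\frac{s\bar z^2}2-\log\int e^{-s\bar zz}d\nu\ge\frac{s\bar z^2}2-\frac{s^2}2\int\bar z^2z^2e^{s|\bar zz|}d\nu .$$
The second step uses $\log y\le y-1$ and Taylor's formula. By Assumption 1(i) and Hölder's inequality, the last integral has expectation at most $K\|\bar\Delta\|^2\le K\bar\Delta^\top G_\pi\bar\Delta$. $\square$

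**Lemma 5.** *Let $\epsilon\le1/10$, $n_1=\lceil\epsilon n\rceil$ and $\tau=\zeta^5$. Let $\pi_0,\pi_*\in\mathcal M_\lambda$ satisfy $\alpha(\pi_0)\ge\alpha(\pi_*)$, and put $\Pi_0=\{\pi\in\mathcal M_\lambda:\|\pi-\pi_0\|_2\le\tau\}$. Take any finitely supported prior for $(\beta,\pi)$ on $\Theta\times\Pi_0$, with $\beta$-marginal $\Lambda$. Let $m_*$ be the Bayes risk of $\Lambda$ from $\lfloor(1-3\epsilon)n\rfloor$ units under $\pi_*$. Then some estimator based on $n+2n_1$ units has average risk at most $(1+\epsilon)m_*+C/n$.*

**Proof.** Retain each observed response independently with probability $(1-\epsilon)\alpha(\pi_*)/\alpha(\pi_0)$, and keep the names $\pi,\pi_0$ for the thinned mechanisms. Put
$$\pi_1=(1-\epsilon)\pi_*,\qquad\pi_\pm=(1\pm\zeta^3)\pi_1,\qquad\eta=\zeta^4 .$$
Now $\pi_0$ and $\pi_1$ have the same response rate, say $\alpha$. All these mechanisms lie in $\mathcal M_{1/K}$, so Lemmas 1 and 4 apply to them.

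Let $m_-$ be the Bayes risk from $n-1$ units under $\pi_-$. Since $\pi_-\ge(1-2\epsilon)\pi_*$, binomial concentration gives $m_-\le m_*+Ce^{-cn}$. It therefore suffices to attain $(1+K\zeta)m_-+C/n$.

Consider a list $\mathcal L$ of triples $(\pi^{(i)},s_i,u_i)$, where each $\pi^{(i)}$ is either a fixed mechanism or the random true mechanism $\pi$. Given $(\beta,\pi)$, generate independent vectors $w_i=\delta_iX_i$ under $\pi^{(i)}$, and independent $g_i\sim N(0,1)$. Define
$$h_i(b)=\sqrt{s_i}\,g_i\,w_i^\top(b-\beta)-\frac{s_i+u_i}2\{w_i^\top(b-\beta)\}^2,\qquad F(\mathcal L)=-E\log\int e^{\sum_ih_i(b)}\Lambda(db).$$
The expectation includes the prior. Appending a triple $(\pi',s,u)$ increases $F$ by $E\{\pi'(X)\phi(X;s,u)\}$, where $\phi$ is computed with $\nu\propto e^{\sum_ih_i}\Lambda$.

Call a list *regular* if its mechanisms are fixed and every $u_i=0$. In that case $\nu$ is the posterior given the observations $y_i=\sqrt{s_i}\,w_i^\top\beta+g_i$, and $F(\mathcal L)=E\mathcal I(A)$ with $A=\sum_is_iw_iw_i^\top$.

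*Step 1. The information in one unit depends only on the response rate.* Take a regular list that contains at least $n-1$ triples with $s_i\ge1/2$. Put $\bar M=EM(A)$ and $m=\operatorname{tr}\bar M$. For each of these triples, $G_{\pi^{(i)}}^{-1}w_iy_i/\sqrt{s_i}$ is unbiased for $\beta$, with covariance at most $KI_p$. Comparing the posterior mean with their average shows that
$$\bar M\preceq(K/n)I_p. \tag{3.6}$$

Let $\Phi(x)=E\{\mathcal I(A+xx^\top)-\mathcal I(A)\}$ and $\bar M_x=EM(A+xx^\top)\preceq\bar M$. Appending $(\pi',s,0)$ with $\pi'$ fixed increases $F$ by $E\{\pi'(X)\Phi(\sqrt sX)\}$. By Lemma 2(ii),
$$\Phi(x+v)\le\Phi(x)+v^\top\bar M_xx+\tfrac12v^\top\bar M_xv .$$
Hence $\frac12x^\top\bar Mx-\Phi(x)$ has the subgradient $(\bar M-\bar M_x)x$ at every $x$. This subgradient is continuous, so the function is convex and differentiable.

Thus $\Phi$ is a difference of two convex functions, each with squared gradient norm at most $\|\bar M\|_{\rm op}\,x^\top\bar Mx$. Assumption 1(ii) and (3.6) yield the key estimate
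$$\operatorname{var}\Phi(X)\le Km/n .$$
Because $\pi_0-\pi_1$ has mean zero,
$$|E(\pi_0-\pi_1)\Phi|\le K(m/n)^{1/2}\le\eta m+C/n .$$

Lemma 2 gives two further bounds. For $1-4\eta\le s\le1$, we have $0\le\Phi(x)-\Phi(\sqrt s\,x)\le2\eta\,x^\top\bar Mx$. Also,
$$\Phi(x)\ge\tfrac12x^\top\bar M_xx=\tfrac12E\,\partial_u\phi(x;1,0).$$
Since $EV=2m$, Lemma 4(ii) implies $E\pi_1\Phi\ge m/K$. For small $\zeta$, then, $\zeta^3E\pi_1\Phi\ge3\eta m$, and we conclude that
$$E\{\pi_-(X)\Phi(X)\}-C/n\le E\{\pi_0(X)\Phi(\sqrt sX)\}\le E\{\pi_+(X)\Phi(X)\}+C/n .$$

Let $\mathcal L_\pm$ consist of $n$ copies of $(\pi_\pm,1,0)$, and let $\mathcal L_0(s)$ consist of $n$ copies of $(\pi_0,s,0)$. Replace the triples one at a time. For $1-4\eta\le s\le1$ and any additional regular list $\mathcal E$, we obtain
$$F(\mathcal L_-,\mathcal E)-C\le F\{\mathcal L_0(s),\mathcal E\}\le F(\mathcal L_+,\mathcal E)+C. \tag{3.7}$$
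In passing from $\mathcal L_-$ to $\mathcal L_+$, each replacement increases $F$ by $2\zeta^3E\pi_1\Phi\le\zeta^3m\le\zeta^3m_-$. As $\zeta n\le n_1$,
$$F(\mathcal L_+)-F(\mathcal L_-)\le\zeta^2n_1m_-. \tag{3.8}$$

Now let $\mathcal L_0=\mathcal L_0(1-3\eta)$, and let $\mathcal E_0$ consist of $n_1$ copies of $(\pi_0,\zeta,0)$. For the matrix $\bar M$ of $\mathcal L_+$, Lemma 1(ii) and (3.6) give
$$\operatorname{tr}(\bar MG_{\pi_0})\le\alpha m_-+K\|\bar M\|_F\le(\alpha+\zeta)m_-+C/n .$$
By Lemma 2(ii), appending $\mathcal E_0$ to $\mathcal L_+$ increases $F$ by at most $\frac12n_1\zeta\operatorname{tr}(\bar MG_{\pi_0})$. Together with (3.7) and (3.8), this gives
$$D_0:=F(\mathcal L_0,\mathcal E_0)-F(\mathcal L_0)\le\tfrac12n_1\zeta(\alpha+3\zeta)m_-+C. \tag{3.9}$$

*Step 2. Tempering absorbs the unknown part of the mechanism.* Let $\mathcal L$ consist of $n$ copies of $(\pi,1-3\eta,\eta)$, and let $\mathcal E$ consist of $n_1$ copies of $(\pi,\zeta,\eta)$.

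By Lemma 4(i), $|E(\pi-\pi_0)\phi(X;s,\eta)|\le K\tau V=K\zeta\eta V$. By Lemma 4(ii), increasing $u$ by $\eta$ increases $E\pi_0\phi$ by at least $\eta V/K$. Hence, for every $(\beta,\pi)$, every $\nu$ and both values of $s$,
$$E\pi_0\phi(X;s,0)\le E\pi\phi(X;s,\eta)\le E\pi_0\phi(X;s,2\eta).$$
Replacing triples one at a time gives $F(\mathcal L)\ge F(\mathcal L_0)$. It also bounds $F(\mathcal L,\mathcal E)$ by the value of $F$ at $(\mathcal L_0,\mathcal E_0)$ with every $u_i$ raised to $2\eta$. By Jensen's inequality and Lemma 2(iii),
$$F(\mathcal L,\mathcal E)\le F(\mathcal L_0,\mathcal E_0)+2\eta\sum_{i=1}^{n+n_1}E\,w_i^\top M(A)w_i ,$$
where $A$ and the $w_i$ belong to $(\mathcal L_0,\mathcal E_0)$.

Lemma 2(i) and the lower bound in Lemma 2(ii), with (3.7) and (3.8), give
$$\frac\eta2\sum_{i\le n}E\,w_i^\top M(A)w_i\le F\{\mathcal L_0(1-3\eta)\}-F\{\mathcal L_0(1-4\eta)\}\le\zeta^2n_1m_-+C,$$
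$$\frac\zeta2\sum_{i>n}E\,w_i^\top M(A)w_i\le D_0 .$$
Combining these bounds with (3.9), we find
$$F(\mathcal L,\mathcal E)-F(\mathcal L)\le\tfrac12n_1\zeta(\alpha+K\zeta)m_-+C. \tag{3.10}$$

*Step 3. A preliminary estimator.* Both kinds of triple in $(\mathcal L,\mathcal E)$ satisfy $(s+u)^2\le s$. We can therefore add independent normal noise to the observed responses among the first $n+n_1$ units, to obtain
$$Y_i'=X_i^\top\beta+\frac{\sqrt{s_i}}{s_i+u_i}\,g_i .$$
Up to a term free of $b$, $h_i(b)$ equals $-\frac12(s_i+u_i)\delta_i(Y_i'-X_i^\top b)^2$. So the measures $\nu_j\propto\exp(\sum_{i\le n+j}h_i)\Lambda$ can be computed from the data.

Let $\bar\beta=n_1^{-1}\sum_{j=0}^{n_1-1}\int b\,\nu_j(db)$. Apply Lemma 4(iii) to each of the $n_1$ increments that make up (3.10), and use convexity. This yields
$$E\{(\bar\beta-\beta)^\top G_\pi(\bar\beta-\beta)\}\le(1+K\zeta)\alpha m_-+C/n. \tag{3.11}$$

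*Step 4. Correction of the poorly observed directions.* Let $Q$ project onto the eigenvectors of $G_{\pi_0}$ with eigenvalues below $(1-\zeta)\alpha$. By Lemma 1(ii), its rank is at most $K/\zeta^2$. Using the last $n_1$ units, put
$$\hat\beta=\bar\beta+QG_{\pi_0}^{-1}\frac1{n_1}\sum_{i>n+n_1}w_i(Y_i-X_i^\top\bar\beta).$$
The error outside the range of $Q$ satisfies
$$\|(I_p-Q)(\hat\beta-\beta)\|^2\le\frac{(\bar\beta-\beta)^\top G_{\pi_0}(\bar\beta-\beta)}{(1-\zeta)\alpha}.$$
Given $(\beta,\pi,\bar\beta)$, the vector $Q(\hat\beta-\beta)$ has mean $QG_{\pi_0}^{-1}(G_{\pi_0}-G_\pi)(\bar\beta-\beta)$. Its total variance is at most $K\operatorname{rank}(Q)/n_1\le C/n$. Since $\|G_{\pi_0}-G_\pi\|_{\rm op}\le K\tau$, inequality (3.11) gives $E\|\hat\beta-\beta\|^2\le(1+K\zeta)m_-+C/n$.

Finally, averaging over the auxiliary randomization and projecting onto $\mathbb B$ can only reduce the risk. $\square$

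**Proof of Theorem 1.1 under (b).** Use the notation of Lemma 5. Let $r(\beta)$ be the risk under $\pi_*$ of a $\mathbb B$-valued estimator based on at most $(1-3\epsilon)n$ units. Then $m_*\le\int r\,d\Lambda$ for every $\Lambda$.

All data distributions are dominated by the one with $\beta=0$ and $\pi\equiv1/2$. In the $L_2$ space of that distribution, the $\mathbb B$-valued estimators form a convex, weakly compact set. Each risk is convex and norm-continuous on this set, and hence weakly lower semicontinuous.

The minimax theorem of Fan (1953) thus allows us to exchange the minimum over estimators with the supremum over finitely supported priors. Apply it to the average of $R_{n+2n_1}(\hat\beta;\beta,\pi)-(1+\epsilon)r(\beta)$. By Lemma 5, for each $\pi_0\in\Pi$ there is a single estimator $\hat\beta_{\pi_0}$ whose risk is at most $(1+\epsilon)r(\beta)+C/n$ on all of $\Theta\times\Pi_0$.

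With $n_1$ further units, let $\hat\pi$ minimize $\sum_i\{\delta_i-\pi'(X_i)\}^2$ over a smallest $c$-net of $\Pi$. Hoeffding's inequality and a union bound show that, for small $c$,
$$\|\hat\pi-\pi\|_2^2\le c^2+\tau^2/2\le\tau^2$$
outside an event of probability at most $2\exp\{H_c(\Pi)-n_1\tau^4/8\}$. Under (b), this probability is exponentially small. Hence $\hat\beta_{\hat\pi}$ has risk at most $(1+\epsilon)r(\beta)+C/n$ on $\Theta\times\Pi$.

This estimator uses $n+3n_1$ units. For a total sample size $N$ and tolerance $\epsilon_0$, take $\epsilon=\epsilon_0/10$ and $n=\lfloor(1-4\epsilon)N\rfloor$. For large $N$, we have $n+3n_1\le N$ and $(1-3\epsilon)n\ge(1-\epsilon_0)N$. This proves (1.1). $\square$

**Proof of Theorem 1.2.** Let $\varphi$ be the standard normal density, $N=\lceil e^{cn/2}\rceil$ and $p=N+1$. For $\varsigma=\pm1$ and $2\le j\le p$, define
$$\beta_{\varsigma j}=a(\varsigma a\mathbf e_1+\mathbf e_j),\qquad\pi_{\varsigma j}(x)=\frac12\min\Big\{1,\frac{\varphi(x_j+2\varsigma ax_1)}{\varphi(x_j)}\Big\}.$$
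These form $\Theta_n$ and $\Pi_n$. Let $P_{\varsigma j}$ be the law of one unit under $(\beta_{\varsigma j},\pi_{\varsigma j})$, and write $X^{(j)}$ for the $j$th covariate.

Under $P_{\varsigma j}$, we have $Y=aU+\xi$ with $U=X^{(j)}+\varsigma aX^{(1)}$. Given $X^{(1)}=x$, the subdensity of $U$ on $\{\delta=1\}$ is
$$\tfrac12\min\{\varphi(u-ax),\varphi(u+ax)\}.$$
So the law of $O=(X^{(1)},\delta,\delta Y)$ does not depend on $(\varsigma,j)$. In particular, the mechanisms share a response rate $\alpha$, which tends to $1/2$ from below as $a\to0$.

Let $P_0$ give $O$ this law and make $X^{(2)},\ldots,X^{(p)}$ independent standard normal variables, independent of $O$. The divergence $\iota=\mathrm{KL}(P_{\varsigma j}\|P_0)$ is the mutual information between $X^{(j)}$ and $O$. Compare the conditional law of $(\delta,\delta Y)$ with that of a fair coin and a standard normal response. This gives
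$$\iota\le E\,\mathrm{KL}[\mathrm{Bern}\{\pi_{\varsigma j}(X)\}\,\|\,\mathrm{Bern}(1/2)]+(a^2+a^4)/2 .$$
By dominated convergence, the right side tends to zero with $a$. Fix $a<1/2$ so that $\iota<c/4$ and $\alpha\ge1/4$. Then (i) holds. Part (ii) is attained by $\tilde\beta=\mathbf e_1(n'\alpha)^{-1}\sum_{i\le n'}\delta_iX_i^{(1)}Y_i$.

For (iii), let $L_{\varsigma j}=dP_{\varsigma j}^n/dP_0^n$ and $T=e^{cn/4}$. By the law of large numbers,
$$q_n=\max_{\varsigma}P^n_{\varsigma j}(L_{\varsigma j}>T)\to0,$$
and $q_n$ does not depend on $j$. Under $P_0^n$, given $O_1,\ldots,O_n$, the variables $L_{\varsigma2},\ldots,L_{\varsigma p}$ are independent with mean one. Truncating them at $T$ yields
$$E_0\Big|N^{-1}\sum_jL_{\varsigma j}-1\Big|\le2q_n+(T/N)^{1/2}\to0 .$$

Give $(\varsigma,j)$ the uniform prior. The last display shows that the laws of the data given $\varsigma=1$ and given $\varsigma=-1$ merge in total variation. Hence the Bayes risk for the first coordinate, $\varsigma a^2$, tends to $a^4$.

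Even when $\varsigma$ is known, any guess $\hat\jmath$ of $j$ is correct with probability at most
$$q_n+N^{-1}T\sum_jP_0^n(\hat\jmath=j)=q_n+T/N\to0 .$$
The posterior probabilities $\omega_j$ of $j$ therefore satisfy $E\sum_j\omega_j^2\le E\max_j\omega_j\to0$. So the Bayes risk for the remaining coordinates, $a^2(1-E\sum_j\omega_j^2)$, tends to $a^2$. Adding the two limits proves (iii). $\square$

## References

Aishwarya, G. and Li, D. (2024). The Kneser–Poulsen phenomena for entropy. arXiv:2409.03664.

Ando, T. and Li, K.-C. (2014). A model-averaging approach for high-dimensional regression. *Journal of the American Statistical Association* **109**, 254–265.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chérief-Abdellatif, B.-E. and Näf, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: A Bayesian approach. arXiv:2603.23449.

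Dirksen, S. (2015). Tail bounds via generic chaining. *Electronic Journal of Probability* **20**, no. 53.

Efromovich, S. (2011). Nonparametric regression with responses missing at random. *Journal of Statistical Planning and Inference* **141**, 3744–3752.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences* **39**, 42–47.

Fan, K. (1972). A minimax inequality and applications. In *Inequalities III*, 103–113. Academic Press.

Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory* **51**, 1261–1282.

Guo, Y., Ghosh, S., Weng, H. and Maleki, A. (2024). A note on the minimax risk of sparse linear regression. arXiv:2405.05344.

Han, Q. and Shen, Y. (2023). Universality of regularized regression estimators in high dimensions. *The Annals of Statistics* **51**, 1799–1823.

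Johnstone, I. M. (2019). *Gaussian Estimation: Sequence and Wavelet Models*. Book draft, Stanford University.

Kolossov, G., Montanari, A. and Tandon, P. (2023). Towards a statistical theory of data selection under weak supervision. arXiv:2309.14563.

Korada, S. B. and Montanari, A. (2011). Applications of the Lindeberg principle in communications and statistical learning. *IEEE Transactions on Information Theory* **57**, 2440–2450.

Reeves, G., Pfister, H. D. and Dytso, A. (2018). Mutual information as a function of matrix SNR for linear Gaussian channels. *IEEE International Symposium on Information Theory*, 1754–1758.

Rubin, D. B. (1976). Inference and missing data. *Biometrika* **63**, 581–592.

Su, W. and Candès, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. *The Annals of Statistics* **44**, 1038–1068.

Xie, J., Yan, X. and Tang, N. (2021). A model-averaging method for high-dimensional regression with missing responses at random (with supplementary material). *Statistica Sinica* **31**, 1005–1026.

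Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *The Annals of Statistics* **27**, 1564–1599.

Zhang, T. (2006). From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *The Annals of Statistics* **34**, 2180–2210.

Zhang, Y., Giessing, A. and Chen, Y.-C. (2023). Efficient inference on high-dimensional linear models with missing outcomes. arXiv:2309.06429.
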